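# Generative Adversarial Nets: How little is needed to control the distance from the training set?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative adversarial network (GAN) learns a distribution by playing against a classifier. Truong (2022) showed that if each training sample is perturbed with probability $\delta$, then the optimal generator lies within total variation distance $\delta$ of the unperturbed data distribution. That proof combines a convolution estimate with the global optimality theorem of Goodfellow et al. We give a self-contained proof of a few lines, valid for arbitrary distributions. It raises the constant discriminator $1/2$ slightly on one set, and uses no densities, optimal discriminator or information divergence. We then treat mixtures of datasets and nearly optimal generators.

## 1 INTRODUCTION

Generative modelling usually seeks to reproduce the distribution of a training set. Sometimes one wants a distribution that may differ from it, but only by a prescribed amount. Truong [9] achieves this by training a GAN on data to which noise is occasionally added. This paper simplifies the proof of the main guarantee for that method, [9, Theorem 2].

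### 1.1 Related Papers

Goodfellow et al. [2] proved that the optimal generator reproduces the distribution on which it is trained. Their argument has four steps:

1. Represent both distributions by densities.
2. Find the best discriminator by pointwise maximization.
3. Rewrite its value as a Jensen–Shannon divergence.
4. Use the fact that this divergence vanishes only for equal distributions.

Wang [10, Theorem 2.3] treats distributions without Lebesgue densities, using Radon–Nikodym derivatives and convex duality. Truong [9] quotes the theorem of [2] and bounds the effect of the noise by estimating a convolution integral. That estimate is also an instance of the classical coupling inequality [4].

The work closest in method to ours is that of Liu, Bousquet and Chaudhuri [5, Theorems 4 and 5]. They use the inequality $D(1-D)\le 1/4$ and a first-order condition at the constant discriminator to show that optimal generators match generalized moments. We use both of these ideas. Their theorems concern finitely parametrized families of bounded continuous functions, under differentiability and nondegeneracy hypotheses.

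The comparisons between total variation and Jensen–Shannon divergence used in our extension are due to Lin [3] and Topsøe [8]; see also [1] and [7, Proposition 3]. Bounding a divergence from below by inserting a test function is likewise standard [6].

### 1.2 Motivations

The coupling inequality shortens the noise estimate in [9], but leaves all four steps above in place. One could instead start from [5]. One must then verify its hypotheses, which involves differentiating under an expectation, and pass from continuous test functions to Borel sets.

Total variation, however, is defined one set at a time. If the discriminator is perturbed by the indicator of a set, the value of the game is an explicit sum of two logarithms. The required bound for that set can be read off from it.

### 1.3 Contributions

- We prove [9, Theorem 2] for every data distribution, every noise component $g$ and every $\delta\in[0,1]$. The only calculus needed is $\log(1+t)/t\to1$ as $t\to0$, and no earlier theorem is invoked. The simplification comes from applying the first-order idea of [5] to indicators.
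- We give a quantitative bound for mixtures. It yields the conclusion of the subsequent convergence result [9, Theorem 4] whenever training drives the criterion to its minimum. Section 3 shows that merely improving the criterion at each step is not enough for that conclusion.

### 1.4 Notations

A distribution is a Borel probability measure on $\mathbb R^d$, and all sets and functions are Borel. We write $e_x$ for the unit mass at $x$ and $\mathbf 1_A$ for the indicator of $A$. Logarithms are natural, with $\log0=-\infty$ and $0\log 0=0$. For distributions $P,Q$ and $M=(P+Q)/2$, put

$$
\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|,\qquad
\mathrm{JSD}(P,Q)=\tfrac12\mathrm{KL}(P\|M)+\tfrac12\mathrm{KL}(Q\|M),
$$

where $\mathrm{KL}(P\|M)=\int\log(dP/dM)\,dP$.

## 2 THEORETICAL RESULTS

Let $X\sim p_{\rm data}$ and $Z\sim p_Z$ be independent, and let $p'$ be the distribution of the noisy sample $X+Z$. A generator with output distribution $q$ plays against a discriminator $D:\mathbb R^d\to[0,1]$. The value function and training criterion are

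$$
V(q,D)=\mathbb E_{p'}[\log D]+\mathbb E_q[\log(1-D)],\qquad C(q)=\sup_D V(q,D).
$$

As in [2, 9], the players have unrestricted capacity, and the generated distribution $p_g$ is a global minimizer of $C$.

It is convenient to write $D=(1+f)/2$ with $f:\mathbb R^d\to[-1,1]$, and to set

$$
W(q,f):=V(q,D)+\log4=\mathbb E_{p'}[\log(1+f)]+\mathbb E_q[\log(1-f)].
$$

Both integrands are at most $\log 2$, so $W$ is well defined in $[-\infty,\log4]$.

**Theorem 1** ([9, Theorem 2]). *Let $p_{\rm data}$ and $g$ be any distributions on $\mathbb R^d$, let $\delta\in[0,1]$, and take $p_Z=(1-\delta)e_0+\delta g$. Then $C$ has a global minimizer, and every global minimizer $p_g$ satisfies*

$$
\mathrm{TV}(p_{\rm data},p_g)\le\delta .
$$

In [9] the weight of $g$ is printed as $\gamma$. It must equal $\delta$ for $p_Z$ to have mass one.

**Proof.** We have $W(q,0)=0$ for every $q$, and $W(p',f)=\mathbb E_{p'}[\log(1-f^2)]\le0$ for every $f$. Hence $C$ attains its minimum $-\log 4$ at $p'$, and every minimizer satisfies $W(p_g,f)\le0$ for all $f$.

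Fix a set $A$ and take $f=t\mathbf 1_A$ with $0<t<1$:

$$
p'(A)\log(1+t)+p_g(A)\log(1-t)\le0 .
$$

Dividing by $t$ and letting $t\downarrow0$ gives $p_g(A)\ge p'(A)$. Moreover,

$$
p'(A)\ \ge\ \Pr(X\in A,\ Z=0)\ \ge\ p_{\rm data}(A)-\delta. \tag{1}
$$

Thus $p_{\rm data}(A)-p_g(A)\le\delta$. The same bound for the complement of $A$ reads $p_g(A)-p_{\rm data}(A)\le\delta$. ∎

This completes the proof of the main theorem. The rest of the section covers the further statements of [9], on Jensen–Shannon divergence and on several datasets.

Let

$$
\varepsilon(q)=C(q)+\log 4=\sup_f W(q,f)\ge 0
$$

be the amount by which $q$ falls short of optimality. We need two known inequalities, which are proved in Appendix A for completeness.

**Lemma 2.** *For all distributions $p',q,P,Q$:*

*(a) $\mathrm{TV}(p',q)^2\le\varepsilon(q)$;*

*(b) $\mathrm{JSD}(P,Q)\le(\log2)\,\mathrm{TV}(P,Q)$.*

By (b), the generator in Theorem 1 also satisfies $\mathrm{JSD}(p_{\rm data},p_g)\le\delta\log2$. So the divergence is at most $\delta$, whether measured in nats or in bits.

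Now take data distributions $p_1,\dots,p_L$ and weights $\alpha_l\ge0$ with sum one. Let $p'_l$ be obtained from $p_l$ by adding independent noise with distribution $(1-\gamma_l)e_0+\gamma_lg_l$, where $g_l$ is arbitrary and $0\le\gamma_l\le\delta$. Put

$$
p_{\rm mix}=\sum_{l=1}^L\alpha_lp_l,\qquad p'=\sum_{l=1}^L\alpha_lp'_l,
$$

and define $V,C,W,\varepsilon$ using this $p'$. This is the population game of [9, Algorithm 1].

**Theorem 3.** *Every distribution $q$ satisfies*

$$
\mathrm{TV}(p_{\rm mix},q)\le\delta+\sqrt{\varepsilon(q)}. \tag{2}
$$

*Consequently, if $\varepsilon(q_n)\to0$, then*

$$
\limsup_{n\to\infty}\mathrm{TV}(p_{\rm mix},q_n)\le\delta,\qquad
\limsup_{n\to\infty}\mathrm{JSD}(p_{\rm mix},q_n)\le\delta\log2. \tag{3}
$$

*The condition $\varepsilon(q_n)\to0$ holds if there are $\eta_n\in(0,1)$ with $\sum_n\eta_n=\infty$ such that, for all $n$,*

$$
C(q_{n+1})\le C\big((1-\eta_n)q_n+\eta_np'\big). \tag{4}
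$$

For instance, (4) holds if $q_{n+1}$ minimizes $C$ over the closed total variation ball of radius $\eta_n$ about $q_n$.

**Proof.** Apply (1) to each dataset and average to get $p'(A)\ge p_{\rm mix}(A)-\delta$. By Lemma 2(a),

$$
q(A)\ge p_{\rm mix}(A)-\delta-\sqrt{\varepsilon(q)}.
$$

Using this for $A$ and its complement gives (2). Then (3) follows from (2) and Lemma 2(b).

Assume (4). For every $f$,

$$
W\big((1-\eta_n)q_n+\eta_np',f\big)=(1-\eta_n)W(q_n,f)+\eta_nW(p',f)\le(1-\eta_n)\varepsilon(q_n).
$$

Hence $\varepsilon(q_{n+1})\le(1-\eta_n)\varepsilon(q_n)$. Since $\varepsilon(q_1)\le\log4$, we obtain

$$
\varepsilon(q_{n+1})\le(\log4)\exp\Big(-\sum_{k=1}^n\eta_k\Big)\to0. \qquad ∎
$$

## 3 EXAMPLES

In both examples $d=L=1$, $0<\delta<1$, $p_{\rm data}=e_0$ and $g=e_1$. Thus $p'=(1-\delta)e_0+\delta e_1$.

### 3.1 The bound is attained

The distribution $p'$ minimizes $C$, and $\mathrm{TV}(p_{\rm data},p')=\delta$. So the bound in Theorem 1 cannot be lowered.

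### 3.2 Improvement alone does not give convergence

The hypothesis of [9, Theorem 4] is that each update improves the value against the current optimal discriminator. Its proof deduces $\varepsilon(q_n)\to0$ from [2, Proposition 2], a statement which Wang [10, Section 2] notes is not rigorous. Some condition on the size of the improvement, such as (4), is needed.

To see this, let $q_n=a_ne_0+(1-a_n)e_1$, where the numbers $a_n>0$ increase strictly to a limit $a<1-\delta$. Maximizing $V(q_n,D)$ separately in $D(0)$ and $D(1)$ gives

$$
D_n(0)=\frac{1-\delta}{1-\delta+a_n}>\frac12,\qquad D_n(1)=\frac{\delta}{\delta+1-a_n}<\frac12 .
$$

Every update is therefore a strict improvement:

$$
V(q_{n+1},D_n)-V(q_n,D_n)=(a_{n+1}-a_n)\log\frac{1-D_n(0)}{1-D_n(1)}<0.
$$

Nevertheless $\mathrm{TV}(p_{\rm data},q_n)\to1-a>\delta$. This does not affect Theorem 1, which concerns global minimizers.

## A Proof of Lemma 2

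On $[-1,1]$ define

$$
\varphi(t)=(1+t)\log(1+t)+(1-t)\log(1-t).
$$

This function is continuous, with $\varphi(0)=\varphi'(0)=0$ and $\varphi(\pm1)=\log4$. On $(-1,1)$ we have $\varphi''(t)=2/(1-t^2)\ge2$. Integrating twice gives the lower bound below, and convexity gives the upper bound:

$$
t^2\le\varphi(t)\le|t|\log4 .
$$

(a) Fix $A$ and put $a=p'(A)$, $b=q(A)$ and $t=a-b$. Let $f=t$ on $A$ and $f=-t$ elsewhere. Then

$$
\varepsilon(q)\ge W(q,f)=(a+1-b)\log(1+t)+(1-a+b)\log(1-t)=\varphi(t)\ge t^2 .
$$

Take the supremum over $A$.

(b) With $M=(P+Q)/2$, write $dP/dM=1+u$ and $dQ/dM=1-u$, where $|u|\le1$ and $\int u\,dM=0$. Since $P(A)-Q(A)=2\int_Au\,dM$, we have $\mathrm{TV}(P,Q)=\int|u|\,dM$. Therefore

$$
\mathrm{JSD}(P,Q)=\frac12\int\varphi(u)\,dM\le(\log2)\,\mathrm{TV}(P,Q). \qquad ∎
$$
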